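\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{The index condition for weakly homogeneous variational inequalities: size and complexity for linear leading terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence theorem of Gowda and Sossa for weakly homogeneous variational inequalities requires that the natural map of the leading term vanish only at the origin and have nonzero index there. Assuming the first condition, we determine how hard it is to check the second when the leading term is linear and the feasible set is the semidefinite cone or the orthant. Our main construction places about $n^2/10$ scalar quadratic equations of a special form in one linear complementarity problem over $n\times n$ semidefinite matrices and preserves their topological degree. It follows that the largest index on this cone lies between $2^{n^2/10-O(n)}$ and $2^{n(n+1)/2}$. For rational data of bit size $\tau$, the index can be computed in time $2^{O(n^2)}\tau^{O(1)}$. Under the Exponential Time Hypothesis, no test running in time $2^{o(n^2)}\tau^{O(1)}$ can even separate the problems covered by the Gowda--Sossa theorem from unsolvable ones. Computing this index is polynomial-time equivalent to counting the real solutions of quadratic systems that have finitely many. On the orthant, the index is computable in polynomial time if the symmetric part of the matrix has at most one nonpositive eigenvalue, and it is GapP-complete if two are allowed.
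\end{abstract}

\noindent{\bf Key words:}\hspace{2mm} Weakly homogeneous map, variational inequality, semidefinite complementarity problem, topological degree, counting complexity.

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 47H11, 90C60, 68Q17

\section{Introduction}

Gowda and Sossa \cite{GS} developed an existence theory for variational inequalities whose maps are homogeneous up to terms of lower order. Let $\Hh$ be a finite dimensional real Hilbert space and $C\subseteq\Hh$ a closed convex cone. A continuous map $f:C\to\Hh$ is weakly homogeneous of degree $d>0$ if $f(x)=f^\infty(x)+o(\|x\|^d)$ as $\|x\|\to\infty$, where the leading term $f^\infty$ is continuous and positively homogeneous of degree $d$. For a nonempty closed convex set $K\subseteq C$, the weakly homogeneous variational inequality (WHVI) asks for a point of
$$\SOL(f,K):=\{x\in K:\ \langle f(x),y-x\rangle\ge0\ \mbox{ for all }y\in K\}.$$
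After $f$ is extended continuously to $\Hh$, these points are the zeros of the natural map $f^{nat}(x):=x-\Pi_K(x-f(x))$, where $\Pi_K$ is the projection onto $K$. The model includes linear \cite{CPS} and polynomial \cite{G17} complementarity problems, both on the orthant $\R^n_+$ and on the cone $\Sy^n_+$ of positive semidefinite matrices in the space $\Sy^n$ of real symmetric matrices.

Let $K^\infty$ be the recession cone of $K$. By \cite[Theorem 4.1]{GS}, $\SOL(f,K)$ is nonempty and compact if $\SOL(f^\infty,K^\infty)=\{0\}$ and the natural map of the pair $(f^\infty,K^\infty)$ has nonzero index at the origin. Zheng and Huang \cite{ZH} remarked that the index condition tends to be difficult to verify. They gave an existence theorem that uses instead the copositivity of $f^\infty$, the norm-coercivity of the natural map and some restrictions on $f-f^\infty$; see also \cite{MZH}. Their remark raises two questions. How difficult is the index condition? Can some efficiently checkable existence criterion cover all the problems that it covers?

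We answer these questions for linear leading terms on $\Sy^n_+$ and $\R^n_+$. From now on $K$ is a closed convex cone. A linear map $L$ is called an $R_0$ map on $K$ if $\SOL(L,K)=\{0\}$. By homogeneity, this is equivalent to the norm-coercivity of $L^{nat}$. In that case we write $\ind(L,K)$ for the index of $L^{nat}$ at $0$. In algorithmic statements the data are rational, $\tau$ is their total bit size, and the $R_0$ property is promised. Our results are as follows.
\begin{itemize}
\item The largest value of $|\ind(L,\Sy^n_+)|$ is $2^{\Theta(n^2)}$ (Theorem \ref{size}). On $\R^n_+$ it is at most $2^n$.
\item The index on $\Sy^n_+$ can be computed in time $2^{O(n^2)}\tau^{O(1)}$. Under the Exponential Time Hypothesis, no valid existence criterion that covers the Gowda--Sossa theorem on $\Sy^n_+$ can be checked in time $2^{o(n^2)}\tau^{O(1)}$ (Theorem \ref{time}).
\item Computing the index on $\Sy^n_+$ is polynomial-time equivalent to counting the real solutions of a quadratic system that has finitely many (Theorem \ref{real}).
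\item On $\R^n_+$ the index is complete for the counting class GapP, even if the symmetric part of the matrix has at most two nonpositive eigenvalues. With at most one, it is computable in polynomial time (Theorem \ref{orthant}).
\end{itemize}
The first two results rest on Theorem \ref{main}, which simulates about $n^2/10$ scalar squarings by a single semidefinite complementarity condition of order $n$. Its proof adapts Strassen's degeneration of matrix multiplication to independent scalar products \cite{Str}. Such a degeneration is only approximate, but this is enough to preserve a degree.

The size of the index on the orthant was studied by Morris \cite{Mor} and Stewart \cite{Ste}. On the computational side, B\"urgisser and Cucker \cite{BC} related Euler characteristics of semialgebraic sets to the counting of real solutions, and the complexity of finding a Nash equilibrium of positive index was determined in \cite{KPPY}. We know of no earlier classification of the complexity of $\ind(L,K)$.

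Section 2 gives a homogenization theorem that turns signed counts of solutions into indices. Section 3 contains the main construction and the bounds on the index. Section 4 treats complexity. Section 5 compares our results with earlier ones, and Section 6 concludes.

\section{A homogenization theorem}

We call a set $S$ of zeros of a continuous map $\phi$ \emph{isolated} if it is compact and relatively open in $\phi^{-1}(0)$. Its index is $i(\phi,S):=\deg(\phi,U,0)$, where $U\supseteq S$ is a bounded open set whose closure contains no other zero. We use additivity, homotopy invariance and the product formula for the degree \cite{Dold,FP}, together with the following facts.

\begin{lemma}\label{deg}
All maps below are continuous.
\begin{itemize}
\item[\rm(a)] Let $\psi$ be an injective map from a connected open subset of $\R^N$ into $\R^N$. There is a sign $\sigma$, depending only on $\psi$, such that $i(\phi\circ\psi,\psi^{-1}(S))=\sigma\, i(\phi,S)$ for every isolated set $S$ of zeros of $\phi$ contained in the image of $\psi$.
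\item[\rm(b)] For $g:\Hh\to\Hh'$ and $h:\Hh'\to\Hh$, the map $g$ takes the zeros of $I-h\circ g$ homeomorphically onto those of $I-g\circ h$. Corresponding isolated sets have equal indices.
\item[\rm(c)] Let $\phi(x,y)=(\phi_1(x,y),\,y-h(x,y))$, where $h_j$ depends only on $x,y_1,\dots,y_{j-1}$. Let $y(x)$ be the solution of $y=h(x,y)$. Then the zeros of $\phi$ correspond to those of $\phi_1(x,y(x))$, and corresponding isolated sets have equal indices.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Part (a) is the composition rule for the degree, and (b) is the commutativity of the fixed point index; see \cite[Sections IV.5 and VII.5]{Dold}. For (c), the linear homotopy from $\phi_1(x,y)$ to $\phi_1(x,y(x))$ does not change the zeros of $\phi$. The change of variables $(x,y)\mapsto(x,y-h(x,y))$ is a composition of shears, so it preserves orientation. The product formula finishes the proof. \ep

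Taking $g=I-f$ and $h=\Pi_K$ in (b) shows that indices of $f^{nat}$ may be computed from the normal map
$$f^{nor}(w):=f(\Pi_Kw)+w-\Pi_Kw .$$
A solution $x$ corresponds to the zero $w=x-f(x)$. The next lemma passes from a product of semidefinite cones to a single one.

\begin{lemma}\label{block}
Let $\Hh_0\subseteq\Sy^n$ be the space of block diagonal matrices for a fixed partition, $P$ the orthogonal projection onto $\Hh_0$, and $K_0=\Hh_0\cap\Sy^n_+$. If $L_0$ is an $R_0$ map on $K_0$, then $L:=L_0P+(I-P)$ is an $R_0$ map on $\Sy^n_+$ with the same index. Moreover, $\SOL(L+Q,\Sy^n_+)=\SOL(L_0+Q,K_0)$ for all $Q\in\Hh_0$.
\end{lemma}

\noindent{\bf Proof.} The matrix $X-L(X)-Q=PX-L_0(PX)-Q$ is block diagonal, and so is its projection onto $\Sy^n_+$. Hence $(L+Q)^{nat}(X)=(L_0+Q)^{nat}(PX)+(I-P)X$. This is the product of $(L_0+Q)^{nat}$ with an identity map. \ep

For $x\in\R^n$ we write $\tr x$ for the sum of its coordinates.

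\begin{theorem}\label{hom}
Let $K$ be $\R^n_+$ or $\Sy^n_+$, let $f(x)=Ax+b$ and $\rho(x)=\langle c,x\rangle+c_0$ be affine, and let $R>0$. Suppose that every point of
$$S:=\{\xi\in\SOL(f,K):\ \rho(\xi)\ge0\}$$
satisfies $\rho(\xi)>0$ and $\tr\xi<R$. Put $q=(0,-1)$ and
$$L(x,x_0):=(Ax+tb,\ \langle c,x\rangle+c_0t),\qquad\mbox{where } t=x_0+R^{-1}\tr x .$$
Then $L$ is an $R_0$ map on $K\times\R_+$, the set $\SOL(L+q,K\times\R_+)$ is in bijection with $S$, and $\ind(L,K\times\R_+)=i(f^{nat},S)$.
\end{theorem}

\noindent{\bf Proof.} The assumptions make $S$ compact and relatively open in $\SOL(f,K)$.

First, we find the solutions. Let $(x,x_0)\neq0$ belong to $\SOL(L+\theta q,K\times\R_+)$ with $\theta\in\{0,1\}$. Then $t>0$, the point $\xi=x/t$ lies in $\SOL(f,K)$, and $t\rho(\xi)\ge\theta\ge0$. Thus $\xi\in S$ and $x_0=t(1-R^{-1}\tr\xi)>0$. Complementarity gives $t\rho(\xi)=\theta$. For $\theta=0$ this is impossible, so $L$ is an $R_0$ map. For $\theta=1$ the origin is not a solution, and the solutions are exactly the points
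$$\rho(\xi)^{-1}\big(\xi,\ 1-R^{-1}\tr\xi\big),\qquad \xi\in S .$$

Second, we compute the index. The map $L^{nat}$ is norm-coercive and differs from $(L+q)^{nat}$ by at most $\|q\|$. Therefore $\ind(L,K\times\R_+)$ is the index of the whole zero set of $(L+q)^{nat}$. Near this set we use the coordinates $(\xi,t)$, which have the same orientation as $(x,x_0)$. Since $x_0>0$ at every solution, near this set we have
$$(L+q)^{nat}=\big(t\,f^{nat}(\xi),\ t\rho(\xi)-1\big).$$
A homotopy removes the positive factor $t$ from the first component. Since $\rho>0$ near $S$, replacing the coordinate $t$ by $t\rho(\xi)-1$ preserves orientation. The product formula now gives $i(f^{nat},S)$. \ep

\section{A realization result on the semidefinite cone}

We first express a quadratic matrix equation as a complementarity problem. The use of complementarity to force a rank is standard. What we need in addition is that indices are preserved. We partition $X\in\Sy^{r+s}$ so that $X_{11}\in\Sy^r$, and for $Z\in\R^{s\times r}$ we put
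$$U_Z:=\begin{pmatrix}I_r\\ Z\end{pmatrix},\qquad V_Z:=\begin{pmatrix}-Z^\T\\ I_s\end{pmatrix},\qquad X(Z):=U_Z(I_r+Z^\T Z)U_Z^\T .$$
The ranges of $U_Z$ and $V_Z$ are orthogonal complements.

\begin{lemma}\label{gram}
Let $G:\Sy^r\to\R^{s\times r}$ be affine, and define
$$f(X):=\begin{pmatrix}X_{11}-I_r&-G(X_{11}-I_r)^\T\\ -G(X_{11}-I_r)&I_s\end{pmatrix}.$$
Then $Z\mapsto X(Z)$ is a homeomorphism from the zero set of $Z-G(Z^\T Z)$ onto $\SOL(f,\Sy^{r+s}_+)$. Corresponding isolated sets have the same index for $Z-G(Z^\T Z)$ and for $f^{nat}$.
\end{lemma}

\noindent{\bf Proof.} Let $X$ be a solution, $Y=f(X)$ and $Z=-Y_{21}=G(Y_{11})$. From $Y\succeq0$ we get $X_{11}\succeq I_r$, so $\rank X\ge r$. Since $XY=0$, we have $\rank Y\le s$. But $Y_{22}=I_s$, so its Schur complement in $Y$ vanishes. That is, $Y_{11}=Z^\T Z$ and $Y=V_ZV_Z^\T$. Hence $Z=G(Z^\T Z)$. The range of $X$ lies in the range of $U_Z$, which gives $X=U_ZX_{11}U_Z^\T=X(Z)$. Conversely, if $Z=G(Z^\T Z)$, then $f(X(Z))=V_ZV_Z^\T$ and $X(Z)$ is a solution. The inverse map is $X\mapsto X_{21}X_{11}^{-1}$.

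To compare indices, consider
$$\psi(A,B,Z):=U_ZAU_Z^\T-V_ZBV_Z^\T$$
on the convex open set of triples with $A\in\Sy^r$ and $B\in\Sy^s$ positive definite and $Z\in\R^{s\times r}$. This set has the same dimension as $\Sy^{r+s}$. The matrices $U_ZAU_Z^\T$ and $V_ZBV_Z^\T$ are the positive and negative parts of $\psi(A,B,Z)$, and they determine $A$, $B$ and $Z$. So $\psi$ is injective. Its image contains all zeros $\psi(I_r+Z^\T Z,I_s,Z)$ of $f^{nor}$. The $(1,1)$, $(2,2)$ and $(2,1)$ blocks of $f^{nor}\circ\psi$ are
$$A-I_r-Z^\T BZ,\qquad I_s-B,\qquad BZ-G(A-I_r).$$
Change the sign of the second block, and eliminate $B$ and $A$ by Lemma \ref{deg}(c). What remains is $Z-G(Z^\T Z)$. By Lemma \ref{deg}, the two indices therefore agree up to a sign that depends only on $r$ and $s$.

To find this sign, take $G=0$. Then $f$ is monotone and $X^*=X(0)$ is the only solution. For $0<\theta\le1$ the map $(1-\theta)f(X)+\theta(X-X^*)$ is strongly monotone, and $X^*$ is its unique solution. At $\theta=1$ its natural map is $X-X^*$. So both indices equal $1$ in this case, and the sign is $+1$. \ep

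Write $x^{[j]}$ for the vector of $j$-th powers of the coordinates of $x$. The next lemma extracts quadratically many independent squares from one Gram matrix. It is a symmetric version of Strassen's degeneration \cite{Str}, from which we take the idea of using squares as exponents.

\begin{lemma}\label{squares}
Let $k,m$ be positive integers with $m\le5k^2/2$, let $r=3k$, $s=2k$, and let $0<\eta<1$. There are linear maps $\iota:\R^m\to\R^{s\times r}$ and $\pi:\Sy^r\to\R^m$ such that, for all $x\in\R^m$,
$$\|\iota(x)\|_F^2\le2\|x\|^2\qquad\mbox{and}\qquad\big\|\pi(\iota(x)^\T\iota(x))-x^{[2]}\big\|_1\le\eta\|x\|^2 .$$
If $\eta$ is rational, they are rational and computable in time polynomial in $k$ and the bit size of $\eta$.
\end{lemma}

\noindent{\bf Proof.} Index the columns by $1,\dots,r$ and the rows by $J=\{2k+2,\dots,4k+1\}$. The number of ordered pairs $(i,l)\in\{1,\dots,r\}^2$ with $i+l\in J$ is
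$$\sum_{j\in J}\big(r-|j-r-1|\big)=6k^2-k^2=5k^2 .$$
So we can label the coordinates of $x$ by $m$ distinct unordered pairs of this kind, with $i=l$ allowed. Write $x_{i,l}=x_{l,i}$ for these coordinates, and put $x_{i,l}=0$ for all other pairs of integers. With $\varepsilon=\eta/(ms)$, define
$$\iota(x)_{ji}:=\varepsilon^{(2i-j)^2}x_{i,j-i},\qquad \pi(W)_{i,l}:=\varepsilon^{-2(i-l)^2}W_{il}.$$
Each coordinate of $x$ occurs at most twice in $\iota(x)$, with a coefficient at most $1$. This proves the first inequality. The identity
$$(2i-j)^2+(2l-j)^2=2(i-l)^2+2(i+l-j)^2$$
gives
$$\pi(\iota(x)^\T\iota(x))_{i,l}=\sum_{j\in J}\varepsilon^{2(i+l-j)^2}x_{i,j-i}\,x_{l,j-l}.$$
The term $j=i+l$ equals $x_{i,l}^2$, and every other term is at most $\varepsilon^2\|x\|^2$ in absolute value. The total error is at most $ms\varepsilon^2\|x\|^2\le\eta\|x\|^2$. \ep

The error in Lemma \ref{squares} may create new solutions far from the origin. Since the estimate holds on all of $\R^m$, one linear inequality is enough to discard them. This leads to our main theorem.

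\begin{theorem}\label{main}
Let $k,m$ be positive integers with $m\le5k^2/2$, and let $n=5k+1$. Let $\Gamma:\R^m\to\R^m$ be affine and $\phi(x):=x-\Gamma(x^{[2]})$. Suppose that $0<\beta_1<\beta_2$, $\gamma>0$ and
$$\|\phi(x)\|\ge\gamma\quad\mbox{whenever}\quad\beta_1\le\|x\|^2\le\beta_2 .$$
Put $\mathcal B=\{x:\|x\|^2<\beta_1\}$. Then there are an $R_0$ map $L$ on $\Sy^n_+$ and a matrix $Q\in\Sy^n$ such that
\begin{itemize}
\item[\rm(a)] $\ind(L,\Sy^n_+)=\deg(\phi,\mathcal B,0)$;
\item[\rm(b)] if $\SOL(L+Q,\Sy^n_+)\ne\emptyset$, then $\|\phi(x)\|<\gamma$ for some $x\in\mathcal B$.
\end{itemize}
If $\Gamma,\beta_1,\beta_2,\gamma$ are rational, then $L$ and $Q$ are rational and computable in time polynomial in $k$ and the bit size of these data.
\end{theorem}

\noindent{\bf Proof.} Let $\beta=(\beta_1+\beta_2)/2$, and let $\kappa$ be the sum of the absolute values of the entries of the linear part of $\Gamma$. Choose $\eta\in(0,1)$ with
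$$(1+\eta)\beta_1<\beta<(1-\eta)\beta_2\qquad\mbox{and}\qquad\eta\kappa\beta_2<\gamma .$$
Take $\iota$ and $\pi$ from Lemma \ref{squares}, and put
$$c(x)=\pi(\iota(x)^\T\iota(x)),\qquad\tilde\phi(x)=x-\Gamma(c(x)).$$
For $\|x\|^2\le\beta_2$ we have $\|\tilde\phi(x)-\phi(x)\|<\gamma$. Hence $\tilde\phi$ has no zero with $\beta_1\le\|x\|^2\le\beta_2$. The set $\mathcal Z$ of its zeros in $\mathcal B$ is isolated, $\|\phi\|<\gamma$ on $\mathcal Z$, and the linear homotopy from $\tilde\phi$ to $\phi$ gives
\begin{equation}\label{eq1}
i(\tilde\phi,\mathcal Z)=\deg(\phi,\mathcal B,0).
\end{equation}

Let $f$ be the map of Lemma \ref{gram} for $G=\iota\circ\Gamma\circ\pi$. Apply Lemma \ref{deg}(b) to the maps $\iota$ and $Z\mapsto\Gamma(\pi(Z^\T Z))$. Together with Lemma \ref{gram}, it shows that $x\mapsto X(\iota(x))$ takes the zeros of $\tilde\phi$ homeomorphically onto $\SOL(f,\Sy^{5k}_+)$ and preserves indices.

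Now define $\rho(X)=\beta-\tr\pi(X_{11}-I_r)$. For every $x$,
$$\rho(X(\iota(x)))=\beta-\tr c(x)\qquad\mbox{and}\qquad(1-\eta)\|x\|^2\le\tr c(x)\le(1+\eta)\|x\|^2 .$$
So $\rho$ is positive at the solutions that come from $\mathcal Z$ and negative at all other solutions. For $x\in\mathcal Z$ and $Z=\iota(x)$,
$$\tr X(Z)=\tr\big((I_r+Z^\T Z)^2\big)\le(r+\|Z\|_F^2)^2<(r+2\beta_2)^2=:R .$$
Theorem \ref{hom} gives an $R_0$ map on $\Sy^{5k}_+\times\R_+$ whose index is \eqref{eq1}, and a constant term for which the solutions are in bijection with $\mathcal Z$. Lemma \ref{block} transfers both to $\Sy^n_+$. This proves (a) and (b). For rational data, $\eta$ can be chosen rational of polynomial bit size, and all the other steps are explicit. \ep

For upper bounds, we express the index as the degree of a quadratic map. Let $X\circ Y=(XY+YX)/2$ and $\Omega_R=\{X\in\Sy^n:X\succ0,\ \tr X<R\}$.

\begin{lemma}\label{central}
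Let $L$ be an $R_0$ map on $\Sy^n_+$ and $g(X):=X\circ L(X)-I$. The zeros of $g$ in $\Sy^n_+$ form a compact set of positive definite matrices. If $R>0$ exceeds all their traces, then $\ind(L,\Sy^n_+)=\deg(g,\Omega_R,0)$.
\end{lemma}

\noindent{\bf Proof.} If $Xv=0$ with $v\ne0$, then $v^\T g(X)v<0$. So $g$ has no singular zero.

The map $X\mapsto X-X^{-1}$ is a diffeomorphism from the positive definite cone onto $\Sy^n$. It preserves orientation, because its derivative $H\mapsto H+X^{-1}HX^{-1}$ is positive definite. Its inverse is $W\mapsto X_W=(W+(W^2+4I)^{1/2})/2$, and $X_W-\Pi_{\Sy^n_+}W$ is bounded. Thus
$$W\mapsto L(X_W)+W-X_W=L(X_W)-X_W^{-1}$$
differs from $L^{nor}$ by a bounded map. The map $L^{nor}$ is positively homogeneous and vanishes only at $0$, so it is norm-coercive. Hence the positive definite zeros of $L(X)-X^{-1}$ form a compact set of index $\ind(L,\Sy^n_+)$.

For $X\succ0$ and $0\le\theta\le1$, the operator $H\mapsto(1-\theta)H+\theta X\circ H$ is positive definite. Applying it to $L(X)-X^{-1}$ gives a homotopy to $g$ that does not change the positive definite zeros. \ep

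\begin{theorem}\label{size}
Every $R_0$ map $L$ on $\Sy^n_+$ satisfies $|\ind(L,\Sy^n_+)|\le2^{n(n+1)/2}$. Conversely, let $n\ge6$, $k=\lfloor(n-1)/5\rfloor$ and $m=\lfloor5k^2/2\rfloor$. Then every integer of absolute value at most
$$2^{m-2}/m=2^{n^2/10-O(n)}$$
is the index of an $R_0$ map on $\Sy^n_+$.
\end{theorem}

\noindent{\bf Proof.} The map $g$ of Lemma \ref{central} consists of $N=n(n+1)/2$ polynomials of degree at most two in $N$ variables. By Sard's theorem it has regular values arbitrarily close to $0$. By B\'ezout's theorem each of them has at most $2^N$ preimages. This proves the upper bound.

For the converse, let $\lambda_j=(1+2^{-j})^{1/2}$ and $\phi_j(x)=x_j-x_j^2/\lambda_j$ for $1\le j\le m$. The map $\phi$ has one zero with each support $E\subseteq\{1,\dots,m\}$. This zero has index $(-1)^{|E|}$ and squared norm $|E|+\sum_{j\in E}2^{-j}$. As a ball centered at the origin grows, the zeros enter it one at a time, in order of increasing $|E|$. The degree of $\phi$ on the ball therefore moves in steps of $\pm1$ and passes through all the values
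\begin{equation}\label{eq2}
\sum_{l=0}^{j}(-1)^l\binom ml=(-1)^j\binom{m-1}{j},\qquad0\le j\le m-1 .
\end{equation}
The binomial coefficients $\binom{m-1}{j}$ with even $j$ sum to $2^{m-2}$, and so do those with odd $j$. Hence every integer of absolute value at most $2^{m-2}/m$ is the degree on some ball with no zero on its boundary. For such a ball, suitable $\beta_2$ and $\gamma$ exist by compactness, and Theorem \ref{main} applies. If $n>5k+1$, take the identity map on an additional diagonal block and use Lemma \ref{block}. \ep

\begin{corollary}\label{many}
For $n\ge6$ there is a linear map $L$ on $\Sy^n$ with the following property. If $f:\Sy^n_+\to\Sy^n$ is locally Lipschitz and weakly homogeneous of degree one with $f^\infty=L$, then $\SOL(f+Q,\Sy^n_+)$ has at least $2^{n^2/10-O(n)}$ points for almost every $Q\in\Sy^n$.
\end{corollary}

\noindent{\bf Proof.} Take an $R_0$ map $L$ of largest absolute index. Since $f^{nor}(W)-L^{nor}(W)=o(\|W\|)$, the zeros of $f^{nor}+Q$ form a compact set of index $\ind(L,\Sy^n_+)$ for every $Q$. The map $f^{nor}$ is locally Lipschitz. By Rademacher's theorem and the area formula, for almost every $Q$ it has an invertible derivative at each of these zeros. Each zero is then isolated and has index $\pm1$. Now apply Theorem \ref{size}. \ep

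\section{The cost of checking the index condition}

The class GapP consists of the differences of two $\#$P functions \cite{FFK}. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{cv})$. By \cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$.

We need a signed form of the usual reduction to subset sum. For $a\in\mathbb Z^p$ and $a_0\in\mathbb Z$, put
$$\Delta(a,a_0):=\sum_{b\in\{0,1\}^p,\ \langle a,b\rangle=a_0}(-1)^{\tr b}.$$

\begin{lemma}\label{subset}
Consider a circuit with $\ell$ inputs and NAND gates in total, and two output bits $C_1,C_2$. In polynomial time one can find $a\in\mathbb Z^p$ and $a_0\in\mathbb Z$, with $p=O(\ell)$, such that the Boolean solutions $b$ of $\langle a,b\rangle=a_0$ are in bijection with the inputs $u$ satisfying $C_1(u)=1$, and $\tr b\equiv C_2(u)\pmod 2$.
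\end{lemma}

\noindent{\bf Proof.} Take a Boolean variable for each input and each gate. For a gate with inputs $v,v'$ and output $w$, add a Boolean variable $z$ and the equation $v+v'+2w-z=2$. It determines $z$ and forces $w=\mathrm{NAND}(v,v')$. Add the equation $C_1=1$. Add an equal copy of every variable, and then one more copy of $C_2$. The number of ones in a solution now has the parity of $C_2$.

At a Boolean point, the two sides of the $j$-th equation differ by an integer $d_j$ with $|d_j|\le3$. So the system is equivalent to the single equation $\sum_j4^jd_j=0$. \ep

We also use two standard results from real algebraic geometry. The first follows from the bounds for quantifier elimination and Cauchy's bound on roots. The second is the computation of sample points.

\begin{lemma}\label{bpr}{\rm\cite[Chapters 13 and 14]{BPR}}
There is a constant $c$ with the following properties. Let $V\subseteq\R^k$ be the zero set of an integer polynomial of degree at most $8$ whose coefficients have at most $\tau$ bits.
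\begin{itemize}
\item[\rm(a)] Every nonzero boundary point of the projection of $V$ onto a coordinate axis has absolute value between $2^{-\tau2^{ck}}$ and $2^{\tau2^{ck}}$.
\item[\rm(b)] If $V$ is finite, its points can be listed in time $2^{O(k)}\tau^{O(1)}$. The coordinates of each point are given as rational functions of a specified real root of a univariate integer polynomial, and all degrees are $2^{O(k)}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{time}
Consider rational pairs $(L,Q)$ of bit size $\tau$, where $L$ is an $R_0$ map on $\Sy^n_+$.
\begin{itemize}
\item[\rm(a)] The integer $\ind(L,\Sy^n_+)$ can be computed in time $2^{O(n^2)}\tau^{O(1)}$.
\item[\rm(b)] A 3-CNF formula with $\ell$ clauses can be converted in polynomial time into such a pair with $n=O(\sqrt\ell)$, so that $\ind(L,\Sy^n_+)$ is the number of satisfying assignments, and $\SOL(L+Q,\Sy^n_+)=\emptyset$ if there is none.
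\item[\rm(c)] Under ETH, no algorithm running in time $2^{o(n^2)}\tau^{O(1)}$ accepts all pairs with $\ind(L,\Sy^n_+)\ne0$ and rejects all pairs with $\SOL(L+Q,\Sy^n_+)=\emptyset$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} First, we prove (a). Identify $X\in\Sy^n$ with the vector $z\in\R^N$ of its upper triangular entries, where $N=n(n+1)/2$. With $g$ as in Lemma \ref{central}, put
$$g_\eta(z)=g(z)+\eta(z^{[3]}-z).$$
For $\eta\ne0$ this system has no complex zero at infinity, so it has $3^N$ complex zeros counted with multiplicity. By projective elimination, the $\eta\in\mathbb C\setminus\{0\}$ for which some zero is multiple form a Zariski closed set. This set omits all large $\eta$, because $z^{[3]}-z$ has $3^N$ simple zeros. Hence it is finite.

Consider the sets
\begin{align*}
E_1&=\{\tr X:\ X\succeq0,\ g(X)=0\},\\
E_2&=\{\eta\in\R:\ g_\eta\mbox{ has a zero on }\partial\Omega_R\},\\
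E_3&=\{\eta\in\R:\ g_\eta\mbox{ has a real zero with singular Jacobian}\}.
\end{align*}
Each is a union of at most two projections of the kind in Lemma \ref{bpr}(a), with $O(N)$ variables. To see this, express $X\succeq0$ as $X=UU^\T$, express singularity by a unit kernel vector, express $\tr X\le R$ by a squared slack variable, and add the squares of all equations.

The set $E_1$ is bounded, so Lemma \ref{bpr}(a) gives an explicit integer $R>\sup E_1$ with $2^{O(N)}\tau^{O(1)}$ bits. For this $R$, the set $E_2$ is closed and omits $0$. The set $E_3$ is finite. So the same lemma gives an explicit rational $\eta>0$ with $2^{O(N)}\tau^{O(1)}$ bits such that $(0,\eta]$ meets neither $E_2$ nor $E_3$. By Lemma \ref{central} and homotopy invariance,
\begin{equation}\label{eq3}
\ind(L,\Sy^n_+)=\sum_{z\in\Omega_R,\ g_\eta(z)=0}\sgn\det Dg_\eta(z).
\end{equation}
List the real zeros of $\|g_\eta\|^2$ by Lemma \ref{bpr}(b). At each of them we need the signs of $\det Dg_\eta$, of $R-\tr X$ and of the leading principal minors of $X$. These polynomials have degree at most $2N$ in $N$ variables, and hence $2^{O(N)}$ monomials. Substitution reduces the task to univariate sign determination in degree $2^{O(N)}$, which takes time polynomial in the degree and the bit size \cite[Chapter 10]{BPR}. This proves (a).

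Second, we prove (b). Apply Lemma \ref{subset} with $C_1$ the formula and $C_2=0$. Then $p=O(\ell)$, and $\Delta(a,a_0)$ is the number of satisfying assignments. For $(x,y)\in\R^p\times\R$, put
$$\phi(x,y)=\big(x-x^{[2]},\ \ y-\lambda(\langle a,x^{[2]}\rangle-a_0)\big),\qquad\lambda=p+3 .$$
The zeros of $\phi$ are the points $\zeta_b=(b,\lambda(\langle a,b\rangle-a_0))$ with $b\in\{0,1\}^p$, and $\zeta_b$ has index $(-1)^{\tr b}$. We have $\|\zeta_b\|\le p$ if $\langle a,b\rangle=a_0$, and $\|\zeta_b\|\ge p+3$ otherwise.

Let $\gamma=(2p+1+3\lambda\|a\|_1)^{-1}$, and suppose that $\|\phi(x,y)\|<\gamma$. Since $\max\{|x_j|,|1-x_j|\}\ge1/2$, there is $b\in\{0,1\}^p$ with $|x_j-b_j|<2\gamma$ and $|x_j^2-b_j|<3\gamma$ for all $j$. Consequently
$$\|(x,y)-\zeta_b\|<\gamma(2p+1+3\lambda\|a\|_1)=1 .$$
So Theorem \ref{main} applies with $m=p+1$, $\beta_1=(p+1)^2$ and $\beta_2=(p+2)^2$. It gives $n=O(\sqrt\ell)$ and $\ind(L,\Sy^n_+)=\Delta(a,a_0)$. If the problem with constant term $Q$ is solvable, then Theorem \ref{main}(b) and the last estimate give a zero $\zeta_b$ of norm less than $p+2$. Thus $\langle a,b\rangle=a_0$, and the formula is satisfiable.

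Last, by (b), an algorithm as in (c) would decide satisfiability in time $2^{o(\ell)}$. \ep

Let $\#$\textsc{Real} be the following problem: given a system of integer polynomial equations of degree at most two that has finitely many real solutions, find their number.

\begin{theorem}\label{real}
An instance of $\#$\textsc{Real} can be converted in polynomial time into a rational $R_0$ map on a semidefinite cone whose index is the answer. Conversely, the index of a rational $R_0$ map on $\Sy^n_+$ can be computed in polynomial time with two calls to $\#$\textsc{Real}.
\end{theorem}

\noindent{\bf Proof.} Let $P(x)$, $x\in\R^k$, be the sum of the squares of the given polynomials. It has finitely many zeros and, like every polynomial, finitely many critical values. By Lemma \ref{bpr}(a) there is an explicit polynomially bounded integer $t$ such that, for $\delta=2^{-2^t}$, all zeros have norm at most $1/\delta$ and no critical value lies in $(0,\delta]$. Put $P_\delta(x)=\delta^4P(x/\delta)$, which is a polynomial in $x$ and $\delta$. Its critical points with $P_\delta\le\delta^5$ are exactly its zeros, and they lie in the unit ball. Each is an isolated critical point and a minimizer, so $\nabla P_\delta$ has index $1$ there \cite{Am}.

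The quantities $x-\nabla P_\delta(x)$ and $\delta^5-P_\delta(x)$ can be computed by polynomially many affine operations and squarings. Indeed, $\delta$ comes from $1/2$ by repeated squaring, and $4vw=(v+w)^2-(v-w)^2$. On the unit ball, all intermediate values are bounded by a number of polynomial bit size. List the quantities that are squared as $u_1,\dots,u_m$, beginning with $u_i=x_i$ and $u_{k+i}=x_i+1$ for $i\le k$. Since $2x_i=u_{k+i}^2-u_i^2-1$, each later $u_j$ is an affine function $\Gamma_j$ of $u_1^2,\dots,u_{j-1}^2$. The two outputs have the forms $\Lambda(u^{[2]})$ and $\varrho(u^{[2]})$ with $\Lambda$ and $\varrho$ affine.

Complete the definition of $\Gamma$ by $\Gamma_i=\Lambda_i$ and $\Gamma_{k+i}=\Lambda_i+1$ for $i\le k$. In the map $u-\Gamma(u^{[2]})$, subtract component $i$ from component $k+i$ and apply Lemma \ref{deg}(c). This shows that its zeros correspond to those of $\nabla P_\delta$, with equal indices.

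Now let $r=s=m$, let $\iota(u)$ be the diagonal matrix with diagonal $u$, and let $\pi(W)$ be the diagonal of $W$. Then $\pi(\iota(u)^\T\iota(u))=u^{[2]}$ exactly. Take $f$ from Lemma \ref{gram} for $G=\iota\circ\Gamma\circ\pi$, and let $\rho(X)=\varrho(\pi(X_{11}-I_r))$. By Lemmas \ref{deg}(b) and \ref{gram}, the solutions with $\rho\ge0$ correspond to the zeros of $P$, and each has index $1$. At each of them $\rho=\delta^5>0$, and $\tr X=\sum_j(1+u_j^2)^2$ is less than an explicit $R$ of polynomial bit size. Theorem \ref{hom} and Lemma \ref{block} give the required map.

For the converse, in \eqref{eq3} we may take $R=2^{2^{t_1}}$ and $\eta=2^{-2^{t_2}}$ with $t_1,t_2$ polynomially bounded. These numbers are defined by repeated squaring. Determinants are computed by polynomially many additions and multiplications \cite{Ber}. Hence the positive terms of \eqref{eq3} correspond to the solutions of a quadratic system of polynomial size, with uniquely determined auxiliary variables, subject to $n+2$ strict inequalities. The same holds for the negative terms. Replacing an inequality $h>0$ by $hv=1$, $v=w^2$ doubles the number of solutions. So $2^{n+2}\ind(L,\Sy^n_+)$ is the difference of two values of $\#$\textsc{Real}. \ep

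We now turn to the orthant. The proof of part (b) below uses the familiar encoding of piecewise linear circuits by triangular complementarity conditions; see \cite{Meh,KPPY}.

\begin{theorem}\label{orthant}
Consider rational matrices $M$ that are $R_0$ on $\R^n_+$. Let $\nu(M)$ be the number of nonpositive eigenvalues of $M+M^\T$.
\begin{itemize}
\item[\rm(a)] There is a GapP function that equals $\ind(M,\R^n_+)$ for every such $M$.
\item[\rm(b)] For each GapP function $F$, an input $w$ can be converted in polynomial time into such a matrix with $\nu(M)\le2$ and $\ind(M,\R^n_+)=F(w)$.
\item[\rm(c)] If $\nu(M)\le1$, then $\ind(M,\R^n_+)\in\{-1,0,1\}$, and it can be computed in polynomial time.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} First, we prove (a) from the classical formula for the degree \cite[Chapter 6]{CPS}. For small $\delta>0$, the vector $q=(\delta,\delta^2,\dots,\delta^n)$ lies in no proper subspace spanned by columns of $(I,-M)$. So every point of $\SOL(M+q,\R^n_+)$ is strictly complementary, its support $E$ satisfies $\det M_{EE}\ne0$, and its index is $\sgn\det M_{EE}$. Whether a given $E$ is the support of a solution depends on the signs of $n$ polynomials in $\delta$, which are read from their lowest nonzero coefficients. Thus the index is a sum, over all subsets $E$, of terms in $\{-1,0,1\}$ computable in polynomial time. Such a sum is a GapP function.

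Second, we prove (b). By Lemma \ref{subset} we can write $F(w)=\Delta(a,a_0)$ with $a\in\mathbb Z^p$. Take the variables $u_0,z_1,\dots,z_p,v_1,\dots,v_p,y$, and define the affine forms
$$u_j=2u_{j-1}-2z_j,\qquad b_j=2^pz_j-v_j\quad(1\le j\le p),\qquad\omega=\langle a,b\rangle-a_0 .$$
Let the components of $f$ paired with $u_0$, $z_j$, $v_j$ and $y$ be, respectively,
$$u_p-\tfrac12,\qquad z_j-(2u_{j-1}-1),\qquad v_j-(2^pz_j-1),\qquad y-\omega .$$
The corresponding components of $f^{nat}$, apart from the first, are
$$z_j-(2u_{j-1}-1)^+,\qquad v_j-(2^pz_j-1)^+,\qquad y-\omega^+ .$$
When they vanish, we have $u_j=\min\{2u_{j-1},2-2u_{j-1}\}$ and $b_j=\min\{2^pz_j,1\}$.

The value $u_0=0$ gives $u_p-\frac12<0$. So every solution has $u_0>0$ and $u_p=\frac12$. Working backwards, we have two choices at each step. Either $u_{j-1}=u_j/2$ and $z_j=0$, or $u_{j-1}=1-u_j/2$ and $z_j=1-u_j$. Each $u_j$ is a multiple of $2^{-(p-j+1)}$ in $(0,1)$, so $z_j\ge2^{-p}$ in the second case. Hence $b_j\in\{0,1\}$ records the choice, and there is exactly one solution for each $b\in\{0,1\}^p$. By Lemma \ref{deg}(c), its index is the sign of the slope of $u_p$ as a function of $u_0$, namely $(-1)^{\tr b}$.

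The affine function $\rho=\frac12-2y+\omega$ equals $\frac12-|\omega|$ at every solution. So for any $R\ge(p+1)2^{p+1}$, Theorem \ref{hom} gives an $R_0$ matrix $L$ of order $n=2p+3$ with index $\Delta(a,a_0)$.

The principal submatrix of $L$ on the variables $(z,v,y)$ has the form $U+R^{-1}V$, where $U$ is unit lower triangular and $U,V$ do not depend on $R$. Let $D$ be the diagonal matrix with entries $\delta,\delta^2,\dots,\delta^{n-2}$ on these variables and $1$ on the other two. Choose $\delta>0$ small and then $R$ large, both of polynomial bit size, so that the corresponding submatrix of $M=DLD^{-1}$ is at distance less than $1$ from the identity in the operator norm. Its symmetric part is then positive definite, and interlacing gives $\nu(M)\le2$. Since $M^{nat}=D\circ L^{nat}\circ D^{-1}$, the matrix $M$ is $R_0$ and has the same index as $L$.

Last, we prove (c). Diagonalizing $M+M^\T$ by a rational congruence, we find in polynomial time a rational vector $u$ such that $A=M+uu^\T$ has positive definite symmetric part. For $t\in\R$, let $x(t)$ be the unique point of $\SOL(A-tu,\R^n_+)$. Then $x(\pm t)=t\,x(\pm1)$ for $t\ge0$. Consider the homotopy
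$$\mathcal H_\theta(x,t)=\Big(\min\big\{x,\ (1-\theta)(Ax-tu)+\theta(x-x(t))\big\},\ \ t-\langle u,x\rangle\Big).$$
By strong monotonicity, its first component vanishes exactly when $x=x(t)$. So its zeros do not depend on $\theta\in[0,1]$. Eliminating $t$ from $\mathcal H_0$ gives $M^{nat}$. Eliminating $x$ from $\mathcal H_1$ gives $h(t)=t-\langle u,x(t)\rangle$. By Lemma \ref{deg}(c), $h$ vanishes only at $0$ and
$$\ind(M,\R^n_+)=\tfrac12\big(\sgn h(1)-\sgn h(-1)\big).$$
The points $x(\pm1)$ solve convex quadratic programs, so they are computable in polynomial time \cite{KTK}. \ep

\begin{corollary}\label{ph}
Unless the polynomial hierarchy collapses, no language in that hierarchy agrees with the condition $\ind(M,\R^n_+)\ne0$ on all rational $R_0$ matrices.
\end{corollary}

\noindent{\bf Proof.} By Theorem \ref{orthant}(b), such a language would place $\mathrm{C_=P}$ in a fixed level of the hierarchy. But the whole hierarchy is contained in $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{C_=P}}$, by the theorems of Toda \cite{Toda} and Tor\'an \cite{Tor}. \ep

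\section{Some comparisons with related results}

First, we compare the index condition with the conditions of Zheng and Huang \cite{ZH}. For a linear map $f=L$ on a closed convex cone, their restrictions on $f-f^\infty$ hold automatically. Their hypotheses then say that $L$ is copositive, meaning $\langle L(x),x\rangle\ge0$ on $K$, and that $L$ is an $R_0$ map.

On the orthant both properties are in coNP. For copositivity see \cite{MK}. A failure of the $R_0$ property is certified by a support for which a system of linear inequalities is feasible. So Corollary \ref{ph} confirms that these conditions are strictly easier than the index condition, unless the polynomial hierarchy collapses. On the semidefinite cone, however, they obey the same lower bound on running time as the index condition.

\begin{corollary}
Under ETH, no algorithm running in time $2^{o(n^2)}\tau^{O(1)}$ decides whether a rational, self-adjoint, copositive linear map on $\Sy^n_+$ has a norm-coercive natural map.
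\end{corollary}

\noindent{\bf Proof.} Take $(L,Q)$ from Theorem \ref{time}(b). For $W\in\Sy^{2n+1}$ with diagonal blocks $X,Y\in\Sy^n$ and $t\in\R$, define a self-adjoint map $L'$ by
$$\langle L'(W),W\rangle=\langle X,Y\rangle+\|Y-L(X)-tQ\|^2 .$$
It is copositive. By first-order optimality, $\SOL(L',\Sy^{2n+1}_+)$ is the zero set of this form in the cone. A zero with $t=0$ has $X=Y=0$, because $L$ is an $R_0$ map, and hence $W=0$. A zero with $t>0$ exists if and only if $\SOL(L+Q,\Sy^n_+)\ne\emptyset$. Thus $L'$ is an $R_0$ map exactly when the formula is unsatisfiable. \ep

Second, we compare Theorem \ref{size} with the results of Morris \cite{Mor} and Stewart \cite{Ste} on the orthant. Stewart's matrices have indices whose absolute values grow like $2^n/\sqrt{2\pi n}$, the order of the largest sum in \eqref{eq2} with $m=n$. The proof of Theorem \ref{orthant}(a) shows that no index on $\R^n_+$ exceeds $2^n$. Therefore placing a linear complementarity problem on the diagonal of $\Sy^n$ gives at most $2^n$. Theorem \ref{main} also makes use of the off-diagonal entries, and this changes the order of the exponent.

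\begin{example}
Let $n=51$, $k=10$ and $m=250$. By \eqref{eq2} and Theorem \ref{main}, there is an $R_0$ map on $\Sy^{51}_+$ with index $\binom{249}{124}>10^{73}$. By the proof of Corollary \ref{many}, its complementarity problem has at least this many solutions for almost every constant term. Every index on $\R^{51}_+$ is less than $10^{16}$.
\end{example}

Last, we mention the algebraic degree of semidefinite programming \cite{NRS}, which can also be as large as $2^{\Omega(n^2)}$ \cite{FS}. It counts complex solutions of the complementarity equations, without regard to semidefiniteness or orientation. It therefore gives no lower bound on the index. The solutions counted in Theorem \ref{size} are real and semidefinite, and their signed count is unchanged by perturbations of lower order.

\section{Conclusions}

We studied the index in the Gowda--Sossa theorem for linear leading terms with the $R_0$ property. On $\Sy^n_+$ its largest value is $2^{\Theta(n^2)}$, and computing it is equivalent to counting the real solutions of quadratic systems that have finitely many. Under ETH, the exponent $n^2$ in the running time is optimal, and the same lower bound applies to every existence criterion that covers the theorem. On the orthant the index is GapP-complete, and the change from tractable to hard occurs between one and two nonpositive eigenvalues of the symmetric part.

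Two questions remain open. The constant in the exponent of the largest index on $\Sy^n_+$ is only shown to lie between $1/10$ and $1/2$. Also, our hard instances have polynomial bit size but are badly scaled, and we do not know whether the exponent $n^2$ persists for well-conditioned leading terms.

\end{document}
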